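# Learning the Safe Region of a Chain of $N$ Lasers Takes About $N^{3/2}$ Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lübsen and Eichler test safe multi-task Bayesian optimization on a chain of $N$ PI-controlled lasers whose simulator has the correct plant but wrong disturbance filters. We ask how many evaluations of the real chain this problem requires. Suppose that the simulated cost is correct within a factor $R$ and that the disturbance spectra are otherwise arbitrary. Then $O(N^{3/2}\sqrt L+NL)$ precise evaluations, with $L=\ln(NR/\varepsilon)$, determine the cost to relative accuracy $\varepsilon$ on the reachable safe region, and none of them is unsafe. For fixed $R$ and $\varepsilon\le N^{-2}$, this order is optimal for every plant, even among randomized methods that ignore safety. At constant accuracy, locating the safe region already requires $\Omega(N^{3/2})$ evaluations. We also obtain a polynomial bound under Gaussian noise and a kernel in which the norm of the unknown cost has a computable bound.

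---

Controllers are often tuned on the running machine, where trials are slow and a bad trial can cause damage. Safe Bayesian optimization (BO) therefore evaluates only inputs whose upper confidence bound lies below a threshold [1]. It was extended by [2], [3] to the multi-task setting, in which a cheap simulator supplements the expensive primary task. The application in both papers is a chain of $N$ lasers with one PI controller each. The simulator has the correct laser model, and only its disturbance filters are wrong. Both papers give safety guarantees and observe that few evaluations suffice in experiments. Neither bounds their number.

The general theory says little about this number. The guarantee of [1] depends on the information gain, whose standard bound for the squared exponential kernel on $2N$ parameters is $O((\ln n)^{2N+1})$ after $n$ evaluations [4]. It also requires a bound on the norm of the cost in a reproducing kernel Hilbert space (RKHS), which is rarely available [5]. Alternatives assume a known Lipschitz constant [5] or the ability to draw independent copies of the unknown function [6].

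Closest to our approach are the kernels that [7] builds from the linear-quadratic cost of a first-order system and evaluates numerically. Additive kernels for coupled control loops are used in [8]. Safe learning of finite-dimensional linear models is studied in [9], [10], and [11] quantifies the uncertainty left in a power spectrum by finitely many linear statistics. To our knowledge, no bound polynomial in $N$, and no lower bound, was known for the chain.

This paper makes three contributions.

1. We give a safe algorithm that needs $O(N^{3/2}\sqrt L+NL)$ evaluations, with no prior, norm bound or Lipschitz constant. Standard polynomial approximation would give order $N^2$. The improvement comes from showing that a cascade of $N$ loops resolves only about $\sqrt N$ frequencies of each disturbance.
2. We prove a lower bound that matches up to a constant at high accuracy and up to a factor $\sqrt{\ln N}$ at constant accuracy.
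3. We determine how many supplementary tasks are needed to express every primary task as their linear combination. We also construct a kernel with a certified RKHS norm and information gain $N^{3/2}$, up to logarithms.

## I. Fundamentals

### A. The Laser Chain

Each stage consists of a plant $G=G_{\rm n}/G_{\rm d}$ and a controller $\xi_P+\xi_I/s$ with gains $\xi=(\xi_P,\xi_I)\in\mathcal K$. Its characteristic polynomial, sensitivity and complementary sensitivity are
$$\chi_\xi=sG_{\rm d}+(\xi_Ps+\xi_I)G_{\rm n},\qquad S_\xi=sG_{\rm d}/\chi_\xi,\qquad H_\xi=1-S_\xi .$$

**Assumption 1.** The plant is known, real rational and strictly proper, with $G_{\rm d}$ monic. The set $\mathcal K\subset(0,\infty)^2$ is compact and convex with nonempty interior, and $\chi_\xi$ is Hurwitz for all $\xi\in\mathcal K$.

All constants, including those hidden in $O(\cdot)$, depend only on $G$ and $\mathcal K$. The symbols $c$ and $C$ denote positive constants that may change between occurrences.

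An input is $x=(\xi_1,\dots,\xi_N)\in\mathcal X=\mathcal K^N$. As in [3], each stage tracks the output of its predecessor, and disturbance $i$ enters at the output of stage $i$. Disturbance $0$ is the reference of the first stage. The performance output is the reference minus the output of the last stage. The squared gains from the disturbances to this output are
$$g_x(0,\omega)=\Big|1-\prod_{j=1}^N H_{\xi_j}\Big|^2,\qquad g_x(i,\omega)=|S_{\xi_i}|^2\prod_{j>i}|H_{\xi_j}|^2\quad(i\ge1),$$
with all transfer functions evaluated at $s=\mathrm j\omega$.

The disturbances are stationary and uncorrelated. Their power spectra form a finite nonnegative measure $\mu$ on $\{0,\dots,N\}\times[0,\infty)$, and the output variance is
$$f_\mu(x)=\int g_x\,\mathrm d\mu .$$
This is the square of the $H_2$ cost in [3], and it is continuous in $x$. We allow filters of any order as well as pure tones.

### B. Safe Region and Uniform Error Bounds

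**Assumption 2.** The primary task is $f=f_\mu$ for an unknown $\mu$. The simulator $f_0=f_{\mu_0}$ is known and positive. For known $R\ge2$, $T>0$ and $x_0\in\mathcal X$,
$$f_0/R\le f\le Rf_0\ \text{ on }\mathcal X,\qquad f(x_0)\le T .$$

The first condition holds, for example, if each true spectral density is within a factor $R$ of the simulated one. Let $\mathcal F$ be the set of all costs that satisfy Assumption 2. An evaluation at $x$ is *safe* if $f(x)\le T$. It returns a number $y$ with $|y-f(x)|\le\eta f(x)$, where $\eta\ge0$ is known. Gaussian noise is treated after Theorem 6.

**Definition 3.** For $\varepsilon\in(0,1]$, the *reachable region* $\mathcal R_\varepsilon$ is the connected component of $\{x:(1+2\varepsilon)f(x)\le T\}$ that contains $x_0$. It is empty if there is no such component.

- A set $\mathcal S$ is an *$\varepsilon$-accurate safe set* if $\mathcal R_\varepsilon\subseteq\mathcal S\subseteq\{f\le T\}$.
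- A pair $\underline f,\overline f$ is an *$\varepsilon$-accurate uniform error bound* if $\underline f\le f\le\overline f$ on $\mathcal X$ and $\overline f\le(1+\varepsilon)\underline f$ on $\mathcal R_\varepsilon$.

Given such a pair, $\{\overline f\le T\}$ is an $\varepsilon$-accurate safe set. Moreover, a minimizer of $\overline f$ has cost at most $(1+\varepsilon)\min_{\mathcal R_\varepsilon}f$, so it solves the safe optimization problem.

## II. Safe Optimization of the Chain

We first bound the effective dimension of $\mathcal F$ and convert it into a bound on the number of safe evaluations. The lower bound and the consequences for multi-task models follow. Throughout, we write
$$\tilde f=f/f_0,\qquad \tilde g_x=g_x/f_0(x),\qquad E=\sup_{x\in\mathcal X}\tilde g_x .$$
The envelope $E$ is bounded and lower semicontinuous. It is the sensitivity function of [12].

### A. Frequency Resolution

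We use one elementary estimate twice. Let $\psi$ be holomorphic near the disc $|t-t_*|\le2h$, with $|\psi-\psi(t_*)|\le B$ on that disc. By Cauchy's inequalities, the Taylor polynomial $p$ of $e^\psi$ of degree $k$ at $t_*$ satisfies
$$|e^{\psi(t)}-p(t)|\le e^{2B}2^{-k}|e^{\psi(t)}|,\qquad |t-t_*|\le h. \tag{1}$$

The next lemma is the source of the exponent $3/2$. Its counting argument is modeled on the approximation of convex curves by polygons [13].

**Lemma 4.** Let $0<r\le1$. Let $\Psi$ be a family of functions that are real on $[0,1]$ and holomorphic near the closed complex $r$-neighborhood of $[0,1]$, with $|\psi'|,|\psi''|\le A$ on that neighborhood. Suppose that $U=\sup_{\psi\in\Psi}\psi$ is finite on $[0,1]$, and let $1\le L\le Ar^2/4$. Then there is a linear space of dimension at most $180\sqrt{AL}$ that contains, for every $\psi\in\Psi$, a function $v$ with
$$|e^\psi-v|\le e^{U-L}\quad\text{on }[0,1].$$

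*Proof.* Put $h=\sqrt{L/A}\le r/2$ and $I_k=[kh,(k+1)h)\cap[0,1]$. Call an integer pair $(k,l)$ *active* if some $\psi\in\Psi$ and $t\in I_k$ satisfy
$$\psi(t)\ge U(t)-L,\qquad l=\lfloor\psi'(t)/(Ah)\rfloor .$$

We first count the active pairs. Let $(k_1,l_1)$ and $(k_2,l_2)$ be active, with witnesses $(\psi_1,t_1)$ and $(\psi_2,t_2)$, and suppose that $k_2\ge k_1+2$. Then $\Delta=t_2-t_1$ lies between $h$ and $(k_2-k_1+1)h$. The function $\psi_2-\psi_1$ is at most $L$ at $t_1$ and at least $-L$ at $t_2$. Expanding $\psi_1$ at $t_1$ and $\psi_2$ at $t_2$ therefore gives
$$-2L\le\big(\psi_2'(t_2)-\psi_1'(t_1)\big)\Delta+A\Delta^2 .$$
Since $L=Ah^2$, it follows that
$$l_2-l_1>-(k_2-k_1)-4\ge-3(k_2-k_1).$$
Hence at most two active pairs share a value of $l+3k$. These values lie in $[-1/h-1,4/h]$, so there are at most $12/h$ active pairs.

For each active pair, take the functions $\mathbf 1_{I_k}(t)e^{lAht}p(t)$, where $p$ is a polynomial of degree at most $\lceil9L/\ln2\rceil$. Their span has dimension at most $(12/h)\cdot15L=180\sqrt{AL}$.

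Now fix $\psi$ and $k$. If $\psi<U-L$ throughout $I_k$, set $v=0$ there. Otherwise, $\psi$ and some $t_*\in I_k$ witness an active pair $(k,l)$. On the disc $|t-t_*|\le2h$, the function $\psi(t)-lAht$ differs from its value at $t_*$ by at most $2Ah^2+2Ah^2=4L$. Thus (1) gives an approximation on $I_k$ with error at most $e^{\psi-L}\le e^{U-L}$. ∎

**Lemma 5.** There is a constant $C_1$ with the following property. Let $L\ge1$ and
$$D=D(L)=\big\lceil C_1N\sqrt{L(N+L)}\big\rceil ,$$
and suppose that $6De^{-L}\le1$. Then there are inputs $z_1,\dots,z_D$ and a map $a:\mathcal X\to[-2,2]^D$ such that, for all $x\in\mathcal X$ and $f\in\mathcal F$:

**(i)** $\big|\tilde g_x-\sum_ka_k(x)\tilde g_{z_k}\big|\le3De^{-L}E$;

**(ii)** $E\le4\sum_k\tilde g_{z_k}$;

**(iii)** $\big|\tilde f(x)-\sum_ka_k(x)\tilde f(z_k)\big|\le12D^2Re^{-L}$.

*Proof.* We first find functions $v_x$ in a common space of dimension at most $D$ such that
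$$|\tilde g_x-v_x|\le e^{-L}E. \tag{2}$$
Substitute $t=1/(1+\omega^2)$, and let $d$ be the degree of the monic polynomials $\chi_\xi$. Then
$$P_\xi(t)=t^d|\chi_\xi(\mathrm j\omega)|^2,\qquad Q_\xi(t)=\xi_P^2(1-t)+\xi_I^2t$$
are polynomials in $t$ that are positive on $[0,1]$ and continuous in $\xi$. By compactness, there is $r\in(0,1]$ such that their logarithms are holomorphic near the $r$-neighborhood of $[0,1]$, with uniformly bounded first and second derivatives.

Each $g_x(i,\cdot)$, including the one with $i=0$, is a polynomial in $t$ of degree at most $dN$ times $\exp(-\sum_{j=1}^N\ln P_{\xi_j})$. Cut $[0,1]$ into $\lceil2/r\rceil$ equal intervals and apply (1) to the exponential, with $B=CN$. This approximates $g_x(i,\cdot)$ to relative error $e^{-L}$ in a fixed space of piecewise polynomials of dimension $O(N+L)$.

For $i\ge1$ we can do better. Here $\tilde g_x(i,\cdot)=w_ie^{\psi_x}$, where $w_i\ge0$ does not depend on $x$ and
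$$\psi_x=\sum_{j>i}\ln Q_{\xi_j}-\sum_{j\ge i}\ln P_{\xi_j}-\ln f_0(x).$$
Lemma 4 applies with $A=CN$, and $w_ie^U=E(i,\cdot)$. It gives dimension $O(\sqrt{NL})$ if $L\le Ar^2/4$. For larger $L$, the previous bound $O(N+L)$ is already $O(\sqrt{L(N+L)})$. Summing over the $N$ stages and adding $O(N+L)$ for the reference proves (2).

Next we choose a barycentric spanner [14]. The functions $v_x$ form a bounded subset of their finite-dimensional span. Choose a basis $v_{z_k}$ among them whose absolute determinant is at least half the supremum over all such choices. By Cramer's rule, $v_x=\sum_ka_k(x)v_{z_k}$ with $|a_k(x)|\le2$. If the basis has fewer than $D$ elements, pad it with arbitrary inputs and zero coefficients.

Now (2) gives (i). Taking the supremum over $x$ in (i) yields $E\le2\sum_k\tilde g_{z_k}+E/2$, which is (ii). Hence $\int E\,\mathrm d\mu\le4DR$ whenever $f_\mu\in\mathcal F$, and integrating (i) gives (iii). ∎

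### B. Upper Bound

The algorithm is a set-membership version of SafeOpt [1]. It repeats three steps.

1. Let $\overline f$ and $\underline f$ be the pointwise supremum and infimum of the members of $\mathcal F$ that are consistent with the data.
2. Look for an input $x$ with $\overline f(x)\le T$ and $\overline f(x)>(1+\varepsilon)\underline f(x)$. Any acquisition function may choose among such inputs.
3. If there is one, evaluate it. Otherwise, return $\underline f,\overline f$.

Put $Z=C_2NR/\varepsilon$ and $D=D(12\ln Z)$. Since $D\le1+13C_1Z^2/C_2$, we can fix $C_2\ge10$ so large that $D\le Z^2/200$. Note that $D=O(N^{3/2}\sqrt{\ln Z}+N\ln Z)$.

**Theorem 6.** Under Assumptions 1 and 2, every evaluation of the algorithm is safe, and its output is an $\varepsilon$-accurate uniform error bound. Moreover:

**(i)** If $\eta\le Z^{-8}$, it stops after fewer than $2D$ evaluations.

**(ii)** If $\eta\le\varepsilon/(12R^2\sqrt{n_1})$, where $n_1=\lceil11D\ln Z\rceil$, it stops after fewer than $n_1$ evaluations.

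*Proof.* The true cost is always consistent with the data. Hence $\underline f\le f\le\overline f$, and all evaluations are safe.

*Accuracy.* Lemma 5(iii), with $L$ arbitrarily large, shows that $\mathcal F$ is totally bounded in the supremum norm. It is therefore equicontinuous, so $\overline f$ is continuous. Suppose that the algorithm has stopped and that $\mathcal R_\varepsilon$ is nonempty. The set $\{x\in\mathcal R_\varepsilon:\overline f(x)\le T\}$ contains $x_0$ and is closed in $\mathcal R_\varepsilon$. On this set, the stopping rule gives
$$\overline f\le(1+\varepsilon)\underline f\le(1+\varepsilon)f<T,$$
so it is also open in $\mathcal R_\varepsilon$. By connectedness it equals $\mathcal R_\varepsilon$.

*Number of evaluations.* We use the determinant argument for the eluder dimension [15]. Below, $\eta$ serves only as an upper bound on the errors, so we replace it by its limit in (i) or (ii). Since $n_1\le Z^3$, both limits satisfy $Z^{-8}\le\eta\le\varepsilon/(4R^2)$. The error in Lemma 5(iii) is then at most $RZ^{-8}\le\eta R$.

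Suppose that $x_1,\dots,x_n$ are evaluated, and fix $j\le n$. There are $f',f''\in\mathcal F$, consistent with the first $j-1$ measurements, such that $f'(x_j)>(1+\varepsilon)f''(x_j)$. Their normalized difference $e=(f'-f'')/f_0$ satisfies
$$|e|\le R,\qquad e(x_j)>\varepsilon/R,\qquad |e(x_i)|\le2\eta R\quad(i<j).$$
For $b=(e(z_k))_{k\le D}$, Lemma 5(iii) gives
$$\|b\|_2^2\le DR^2,\qquad b^Ta(x_j)\ge\frac{\varepsilon}{2R},\qquad |b^Ta(x_i)|\le4\eta R\quad(i<j).$$
Let $V_j=\eta^2I+\sum_{i\le j}a(x_i)a(x_i)^T$. Then $b^TV_{j-1}b\le\eta^2R^2(D+16n)$, and the Cauchy–Schwarz inequality yields
$$\frac{\det V_j}{\det V_{j-1}}=1+a(x_j)^TV_{j-1}^{-1}a(x_j)\ge1+\frac{\varepsilon^2}{4R^4\eta^2(D+16n)} .$$
On the other hand, $\operatorname{tr}V_n\le D(\eta^2+4n)$. Multiplying over $j$ and bounding $\det V_n$ through its trace gives
$$n\ln\Big(1+\frac{\varepsilon^2}{4R^4\eta^2(D+16n)}\Big)\le D\ln\Big(1+\frac{4n}{\eta^2}\Big). \tag{3}$$

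In case (i), take $n=2D$. The fraction on the left of (3) is at least $Z^{10}$, so the left side exceeds $20D\ln Z$. The right side is at most $18D\ln Z$.

In case (ii), take $n=n_1$. The fraction exceeds $2$, so the left side exceeds $11D\ln Z$. The right side is $D\ln(1+576R^4n_1^2/\varepsilon^2)\le10D\ln Z$.

Both cases contradict (3). ∎

#### Gaussian Noise

Suppose instead that measurements have independent Gaussian errors with standard deviation at most $\sigma f(x)$. Take $\eta$ at the limit in (ii) and average $\lceil2\sigma^2\eta^{-2}\ln(2n_1/\delta)\rceil$ measurements at each input. By a union bound, the first $n_1$ averages have relative error at most $\eta$ with probability at least $1-\delta$. On this event the whole run is safe and accurate. Up to logarithms, it uses $N^{3/2}+N^3R^4\sigma^2/\varepsilon^2$ measurements.

### C. Lower Bound

We now allow any adaptive, randomized method. It receives exact values and may evaluate unsafe inputs. For every $f\in\mathcal F$, it must succeed with probability at least $1/2$ within a fixed budget of evaluations.

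**Theorem 7.** Under Assumption 1, there are constants $c,N_0>0$ such that the following holds for $N\ge N_0$ and $R\ge2$.

**(i)** If $\varepsilon\le10^{-3}$, there are $\mu_0,x_0,T$ for which returning an $\varepsilon$-accurate safe set requires at least $cN^{3/2}$ evaluations.

**(ii)** If $\varepsilon\le N^{-2}$, there are $\mu_0,x_0,T$ for which returning an $\varepsilon$-accurate uniform error bound requires at least $cN\sqrt{\ell(N+\ell)}$ evaluations, where $\ell=\ln(1/\varepsilon)$.

For $N\ge N_0$ and $\varepsilon\le\min\{N^{-2},R^{-1}\}$, Theorems 6 and 7 show that the worst-case number of exact evaluations needed for a uniform error bound is
$$\Theta\Big(N^{3/2}\sqrt{\ln(1/\varepsilon)}+N\ln(1/\varepsilon)\Big), \tag{4}$$
with or without the safety constraint.

The hard simulators consist of $M$ tones. Tone $m$ has power $\alpha_m>0$ and frequency $\omega_m$, and it enters at stage $i_m$. It contributes $\phi_m(x)=\alpha_mg_x(i_m,\omega_m)$ to the cost. We take
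$$f_0=\sum_m\phi_m,\qquad f=\sum_m(1+\rho_m)\phi_m,\qquad \rho\in[-\tfrac12,\tfrac12]^M. \tag{5}$$
Each evaluation is then an affine measurement of $\rho$. Three lemmas are needed. The first uses a Gaussian comparison in the manner of [16].

**Lemma 8.** Let $\rho$ be uniform on $[-\frac12,\frac12]^M$. An estimate $\hat\rho$ based on at most $M/2$ adaptive affine measurements satisfies $\|\hat\rho-\rho\|_\infty\le1/100$ with probability less than $2^{-M}$.

*Proof.* Condition on the internal randomness of the method, and extend the method arbitrarily to all $\rho\in\mathbb R^M$. First let $\rho$ be standard Gaussian. Given the measurements, it is standard Gaussian on an affine subspace of dimension $k\ge M/2$. Success implies $\|\hat\rho-\rho\|_2^2\le10^{-4}M$, and a ball has the largest Gaussian measure when it is centered. By the Chernoff bound with parameter $2500$, success has probability at most
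$$\mathbb P\{\chi^2_k\le10^{-4}M\}\le e^{M/4}\,5000^{-M/4}<0.16^M .$$
The uniform density on the cube is at most $(\sqrt{2\pi}\,e^{1/8})^M<3^M$ times the Gaussian density. The claim follows. ∎

**Lemma 9.** For large $N$, there are $M\ge cN^{3/2}$ tones and an input $x_0$ with $f_0(x_0)\le10^{-3}$ such that the following holds. For every $m$, there is a path $\Gamma_m$ from $x_0$ to an input with $f_0=4$, along which $f_0-\phi_m\le10^{-3}$.

**Lemma 10.** For all integers $N\ge4$ and $K\ge2$, there are $M=\lfloor N/2\rfloor K$ tones and finitely supported signed measures $\nu_1,\dots,\nu_M$ on $\mathcal X$ such that, for all $m,m'$,
$$\int\phi_{m'}\,\mathrm d\nu_m=\delta_{mm'},\qquad \int\phi_{m'}\,\mathrm d|\nu_m|\le\exp\Big(C+\frac{CK^2}{N+K}\Big).$$

Lemmas 9 and 10 are proved in the Appendix.

*Proof of Theorem 7.* By Lemma 8, it suffices to show that a correct output determines $\rho$ in (5) to within $1/100$. The budget must then exceed $M/2$.

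**(i)** Use Lemma 9 with $T=1$. All costs in (5) belong to $\mathcal F$. Along $\Gamma_m$ we have $|f-(1+\rho_m)f_0|\le10^{-3}$, and $f$ goes from at most $0.0015$ to at least $2$.

Given an $\varepsilon$-accurate safe set $\mathcal S$, let $F_m$ be the supremum of $f_0$ on $\mathcal S\cap\Gamma_m$. On $\mathcal S$ we have $f\le1$. The first point of $\Gamma_m$ with $f=1/(1+2\varepsilon)$ lies in $\mathcal R_\varepsilon\subseteq\mathcal S$. Therefore
$$0.997\le(1+\rho_m)F_m\le1.001,$$
and $\hat\rho_m=1/F_m-1$ has error below $1/100$.

**(ii)** Use Lemma 10 with $K=\lfloor c_0\sqrt{\ell(N+\ell)}\rfloor$, where $c_0\le1$ is a small constant. Take any $x_0$ and $T=2\max f_0$, so that $\mathcal R_\varepsilon=\mathcal X$ for all costs in (5).

Distinguishing $\ell\le N$ from $\ell>N$ shows that $K^2/(N+K)\le2c_0\ell$. Choose $c_0$ so that the bound in Lemma 10 is at most $Ce^{\ell/8}$. Since $\ell\ge2\ln N$, we also have
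$$M\le N^{3/2}(1+\ell)\le e^{3\ell/4}(1+\ell).$$
A correct output satisfies $|\overline f-f|\le\frac32\varepsilon f_0$. Hence $\hat\rho_m=\int\overline f\,\mathrm d\nu_m-1$ has error at most
$$\tfrac32\varepsilon\int f_0\,\mathrm d|\nu_m|\le C(1+\ell)e^{-\ell/8}. \tag{6}$$
For large $N$ this is below $1/100$, and $M\ge cN\sqrt{\ell(N+\ell)}$. ∎

### D. Consequences for Multi-Task Models

#### Number of Supplementary Tasks

It is noted in [3] that a correlation matrix can capture only affine relations between tasks. For the output variance of the chain, linear relations suffice once there are enough simulators.

**Corollary 11.** With $D$ as in Theorem 6, there are $u\le D$ tasks $f_1,\dots,f_u\in\mathcal F$ such that every $f\in\mathcal F$ is within $\varepsilon f$ of a linear combination of them, uniformly on $\mathcal X$. In the range of (4), this number is optimal up to a constant factor in the worst case.

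*Proof.* Choose a spanner of the vectors $(\tilde f(z_k))_{k\le D}$, $f\in\mathcal F$, as in Lemma 5. Every $f$ then agrees at the inputs $z_k$ with a combination of the chosen tasks whose coefficients lie in $[-2,2]$. By Lemma 5(iii), the error elsewhere is at most $(1+2D)RZ^{-8}f_0\le\varepsilon f$.

Conversely, take the instance of Theorem 7(ii) and any $u$ functions with the stated property. Integration against $\nu_1,\dots,\nu_M$ maps their span to a subspace of $\mathbb R^M$. By (6), this subspace comes within $1/100$ of every point of $[\frac12,\frac32]^M$ in the maximum norm. If $u<M$, a vector $b$ orthogonal to it with $\|b\|_1=1$ would satisfy $|b^Ty|\le1/100$ on that cube. This is impossible, because $b^Ty$ ranges over an interval of length $1$. ∎

#### A Kernel with a Certified Norm

Frequentist Gaussian process bounds [3], [4] need the RKHS norm of the unknown function. The simulator provides both a kernel and a bound on this norm. With the convention $0/0=0$, define
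$$k(x,x')=\int\frac{\tilde g_x\,\tilde g_{x'}}{E}\,\mathrm d\mu_0 .$$
The information gain $\gamma_n$ is the supremum of $\frac12\ln\det(I+\sigma^{-2}K_n)$ over all $n\times n$ Gram matrices $K_n$ of $k$.

**Proposition 12.** Suppose that $\mu\le R\mu_0$ as measures. Then $k(x,x)\le1$, and $\tilde f$ lies in the RKHS of $k$ with
$$\|\tilde f\|_k^2\le R^2\int E\,\mathrm d\mu_0\le CR^2N^{3/2}\sqrt{\ln 2N}.$$
Moreover, $\gamma_n\le L\,D(L)$ for $L=C\ln2N+\ln(1+n/\sigma^2)$.

*Proof.* The kernel has the features $\varphi_x=\tilde g_x/E$ in $L^2(E\,\mathrm d\mu_0)$, and $k(x,x)\le\int\tilde g_x\,\mathrm d\mu_0=1$. Since $\tilde f(x)=\langle\varphi_x,\mathrm d\mu/\mathrm d\mu_0\rangle$, the first norm bound follows.

For a sufficiently large $C$, every $L\ge C\ln2N$ satisfies $36D(L)^3e^{-L}\le1$. Lemma 5(ii) then gives $\int E\,\mathrm d\mu_0\le4D(L)$, which proves the second norm bound.

By Lemma 5(i), each $\varphi_x$ has squared distance at most $36D^3e^{-2L}\le e^{-L}$ from the span of the $\varphi_{z_k}$. Thus $K_n$ is a sum of two positive semidefinite matrices. One has rank at most $D$ and trace at most $n$, and the other has trace at most $ne^{-L}$. Consequently,
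$$2\gamma_n\le D\ln(1+n/\sigma^2)+ne^{-L}/\sigma^2\le2DL .$$
∎

### Practical Considerations

The bounds $\underline f(x)$ and $\overline f(x)$ are values of linear programs over measures, and the search over $x$ is nonconvex. Our results count experiments and do not bound this computation. The first norm bound in Proposition 12 remains valid if $E$ is replaced by any positive weight for which the integrals are finite. An inexact envelope therefore affects efficiency but not safety.

The count in Theorem 6(i) depends only logarithmically on $R$, although a larger $R$ demands more precise measurements. The proof uses nothing about $f_0$ except continuity and positivity. If the reference is noise-free, one exact evaluation at $x_0$ supplies the constant function $f_0=f(x_0)$ with $R=e^{CN}$. In that case, $O(N^2+N\ln(1/\varepsilon))$ exact safe evaluations suffice without any disturbance model.

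Theorem 7 concerns methods that observe the scalar cost, as in [2], [3], rather than the output signal. It holds for every plant, but it is a worst case over simulators. The powers of the tones may span a range that is exponential in $N$.

## III. Conclusion and Outlook

When a simulator of the laser chain errs only in its disturbance spectra, the number of evaluations needed for safe tuning is polynomial in $N$. The chain has $N+1$ disturbances and resolves about $\sqrt N$ frequencies of each stage disturbance. This leads to the optimal order (4), which the safety constraint does not change.

Several questions remain open. At constant accuracy, the two bounds differ by a factor $\sqrt{\ln N}$. We have not shown that the bound under Gaussian noise is optimal. The lower bounds apply to safe sets and uniform error bounds, and finding only a near-optimal controller may be cheaper. Errors in the plant model are not covered.

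## References

[1] Y. Sui, A. Gotovos, J. Burdick, and A. Krause, "Safe exploration for optimization with Gaussian processes," *ICML*, 2015.

[2] J. O. Lübsen, C. Hespe, and A. Eichler, "Towards safe multi-task Bayesian optimization," *L4DC*, 2024.

[3] J. O. Lübsen and A. Eichler, "An analysis of safety guarantees in multi-task Bayesian optimization," arXiv:2503.08555, 2025.

[4] N. Srinivas, A. Krause, S. Kakade, and M. Seeger, "Gaussian process optimization in the bandit setting: No regret and experimental design," *ICML*, 2010.

[5] C. Fiedler, J. Menn, L. Kreisköther, and S. Trimpe, "On safety in safe Bayesian optimization," *Trans. Mach. Learn. Res.*, 2024.

[6] A. Tokmak, T. Karvonen, T. B. Schön, and D. Baumann, "Safe learning-based control via function-based uncertainty quantification," arXiv:2604.01173, 2026.

[7] A. Marco, P. Hennig, S. Schaal, and S. Trimpe, "On the design of LQR kernels for efficient controller learning," *IEEE CDC*, 2017.

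[8] H. Wang et al., "Safe Bayesian optimization for complex control systems via additive Gaussian processes," arXiv:2408.16307, 2024.

[9] R. Camilleri, A. Wagenmaker, J. Morgenstern, L. Jain, and K. Jamieson, "Active learning with safety constraints," *NeurIPS*, 2022.

[10] A. A. Ahmadi, A. Chaudhry, V. Sindhwani, and S. Tu, "Safely learning dynamical systems," arXiv:2305.12284, 2023.

[11] J. Karlsson and T. T. Georgiou, "Uncertainty bounds for spectral estimation," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[12] M. Langberg and L. J. Schulman, "Universal ε-approximators for integrals," *SODA*, 2010.

[13] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approx. Theory*, vol. 10, 1974.

[14] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *J. Comput. Syst. Sci.*, vol. 74, 2008.

[15] D. Russo and B. Van Roy, "Eluder dimension and the sample complexity of optimistic exploration," *NeurIPS*, 2013.

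[16] S. Heinrich, "Lower bounds for the complexity of Monte Carlo function approximation," *J. Complexity*, vol. 8, 1992.

## Appendix

### A. Auxiliary Results

Both constructions vary only the overall gain of each loop. Fix $\omega_0>0$ at which neither $G_{\rm n}(\mathrm j\omega_0)$ nor $G_{\rm d}(\mathrm j\omega_0)$ vanishes. At this frequency, the loop gain
$$\Lambda(\omega)=G(\mathrm j\omega)\big(\xi_P+\xi_I/(\mathrm j\omega)\big)$$
is an invertible real-linear function of $\xi$. We can therefore fix an interior point $\xi$ of $\mathcal K$ and a compact interval $I$ around $\omega_0$ on which $\Lambda$ is finite and $\operatorname{Re}\Lambda\ne0$.

Choose $\Theta=[1,\bar\theta]$ with $\bar\theta>1$ such that $\xi/\theta\in\mathcal K$ for all $\theta\in\Theta$. A stage *at setting $\theta$* uses the gains $\xi/\theta$. Its squared gains $|H|^2$ and $|S|^2$ are
$$\tau_\theta=\frac{|\Lambda|^2}{|\theta+\Lambda|^2},\qquad s_\theta=\frac{\theta^2}{|\theta+\Lambda|^2}.$$
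By stability, both are bounded above and away from zero on $\Theta\times I$.

The function
$$v_\theta=\ln\frac{\tau_\theta}{\tau_1}=\ln\frac{|\chi_\xi(\mathrm j\omega)|^2}{|\theta\chi_{\xi/\theta}(\mathrm j\omega)|^2}$$
is real analytic in $\omega$. It vanishes at $0$ and tends to $-2\ln\theta$ at infinity. For $\theta>1$, it is therefore nonconstant on every interval. So is $|\Lambda|$, because $|\Lambda|^2$ is a nonzero rational function that vanishes at infinity.

There are $\theta_1,\theta_2\in\Theta$ for which $v_{\theta_1}$ and $v_{\theta_2}$ are linearly independent. Otherwise, the limits at infinity would force $v_\theta/\ln\theta$ to be independent of $\theta$. Then $|\theta+\Lambda(\omega_0)|^2$ would be a constant times a power of $\theta$. This is impossible for a quadratic with nonzero leading and constant coefficients.

Shrink $I$ so that $v:=|v_{\theta_1}|\ge v_->0$ on $I$. By analyticity, $w:=v_{\theta_2}/v$ is nonconstant on $I$.

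### B. Proof of Lemma 9

Call the two settings $1$ and $\theta_1$ *low* and *high*, in the order that makes $\tau_{\rm high}/\tau_{\rm low}=e^v$. Let the range of $w$ on $I$ be $[w_0,w_0+\Delta]$, where $\Delta>0$. Three large integer constants $b_1,b_2,\kappa$ are fixed below, in this order.

Put $n=\lfloor N/(2+b_2)\rfloor$, and split the chain into sections of $n$, $n$ and at least $b_2n$ stages. The first section selects a disturbance, the second selects a frequency, and the third amplifies. The input $x_0$ sets the first and third sections to low and the second to $1$.

For each $k\ge1$ with $p_k:=k\lceil\kappa\sqrt n\rceil\le n$, choose $\omega_k\in I$ with $w(\omega_k)=w_0+\Delta p_k/n$. Place a tone of each frequency $\omega_k$ at each stage $i\le n$ that is divisible by $\kappa$. For large $N$, the number of tones satisfies $cN^{3/2}\le M\le n^2$. Choose their powers so that
$$\ln\phi_{ik}(x_0)=-v(\omega_k)\Big[\frac{n-i}2+\frac{\Delta p_k^2}{2n}+b_1n\Big].$$

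Fix a target tone $(i^*,k^*)$. Its path has two phases.

*First phase.* Move the stages $i^*+1,\dots,n$ continuously to high, and move $p_{k^*}$ stages of the second section to $\theta_2$. This changes each $\ln\phi_{ik}$ by at most $Cn$, with $C$ independent of $b_1,b_2,\kappa$. Choose $b_1$ so that all $\phi_{ik}\le e^{-n}$ throughout this phase. Then $f_0\le n^2e^{-n}\le10^{-3}$ for large $N$.

*Second phase.* Move the stages of the third section to high, one at a time. Suppose that $q$ of them have arrived. Compared with $x_0$, the value of $\ln\phi_{ik}$ has changed by
$$v(\omega_k)\big[n-\max(i,i^*)+p_{k^*}w(\omega_k)+q\big]+O(1).$$
The $O(1)$ term accounts for the sensitivity of stage $i$ and for the one stage in motion. Completing the square gives
$$\ln\phi_{ik}=v(\omega_k)\Big[\beta-\frac{|i-i^*|}2-\frac{\Delta(p_k-p_{k^*})^2}{2n}\Big]+O(1), \tag{7}$$
where
$$\beta=q-b_1n+\frac{n-i^*}2+p_{k^*}w_0+\frac{\Delta p_{k^*}^2}{2n}$$
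does not depend on $(i,k)$.

Choose $b_2\ge b_1+|w_0|+1$. Then $\beta\ge n$ once the whole third section is high, so $f_0>4$ at that point for large $N$. End the path when $f_0$ first reaches $4$.

Up to that time, $\phi_{i^*k^*}\le4$, so (7) implies $\beta\le C$. By (7) again, the other tones contribute at most
$$C\sum_{(j,l)\in\mathbb Z^2\setminus\{0\}}\exp\Big(-\frac{v_-}2\big(\kappa|j|+\Delta\kappa^2l^2\big)\Big),$$
with $C$ independent of $\kappa$. This is at most $10^{-3}$ for large $\kappa$. ∎

### C. Proof of Lemma 10

Let $n=\lfloor N/2\rfloor$. For a setting $y$ of the last $N-n$ stages, let $\Pi_y(\omega)$ be the product of their gains $\tau$. We first construct frequencies $\omega_1,\dots,\omega_K\in I$, weights $W_k>0$ and finitely supported signed measures $\lambda_1,\dots,\lambda_K$ such that
$$\int\Pi_y(\omega_k)\,\mathrm d\lambda_l(y)=W_k\delta_{kl},\qquad \int\Pi_y(\omega_k)\,\mathrm d|\lambda_l|(y)\le BW_k, \tag{8}$$
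with $\ln B\le C+CK^2/(N+K)$.

*Selecting a frequency when $K\le N/2$.* Let $J=\lfloor(N-n)/K\rfloor\ge N/(4K)$. Choose the frequencies so that the values $v_{\theta_1}(\omega_k)$ increase in equal steps $c/K$. The numbers $\zeta_k=\exp(Jv_{\theta_1}(\omega_k))$ then form a geometric sequence with ratio $e^\beta$, where $\beta\ge cN/K^2$.

For $0\le j<K$, let $y_j$ put $jJ$ of the stages at $\theta_1$ and the rest at $1$. Then $\Pi_{y_j}(\omega_k)=\tau_1(\omega_k)^{N-n}\zeta_k^j$. Set
$$W_k=\tau_1(\omega_k)^{N-n}\prod_{i=1}^K(\zeta_k+\zeta_i).$$
Let $\lambda_l$ assign to $y_j$ the coefficient of $\zeta^j$ in the polynomial
$$A_l\prod_{i\ne l}(\zeta-\zeta_i),\qquad\text{where}\quad A_l=2\zeta_l\prod_{i\ne l}\frac{\zeta_l+\zeta_i}{\zeta_l-\zeta_i}.$$
This gives the first identity in (8).

The coefficients alternate in sign, so $|\lambda_l|$ corresponds to the polynomial $|A_l|\prod_{i\ne l}(\zeta+\zeta_i)$. The second integral in (8), divided by $W_k$, is therefore
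$$\frac{|A_l|}{\zeta_k+\zeta_l}\le2\prod_{j\ge1}\coth^2\frac{j\beta}2\le2\exp\frac{\pi^2}{2\beta}.$$
The last step uses the monotonicity of $\coth$ and $\int_0^\infty\ln\coth t\,\mathrm dt=\pi^2/8$. Thus we can take $\ln B\le C+CK^2/N$, which suffices for $K\le N/2$.

*Selecting a frequency when $K>N/2$.* Vary only the last stage, keep the others at $1$, and put $W_k=\tau_1(\omega_k)^{N-n-1}$. Choose the frequencies so that the moduli of $\Lambda_k=\Lambda(\omega_k)$ increase in equal steps $c/K$.

Suppose that real numbers $b_k$ satisfy $|\sum_kb_k\tau_\theta(\omega_k)|\le1$ on $\Theta$. The polynomial
$$P(\theta)=\sum_kb_k|\Lambda_k|^2\prod_{j\ne k}(\theta+\Lambda_j)(\theta+\overline{\Lambda_j})$$
has degree less than $2K$ and is bounded by $C^K$ on $\Theta$. A polynomial of degree $d$ that is bounded by $1$ on a fixed interval is bounded by $C^d$ on any fixed compact subset of $\mathbb C$, by Bernstein's growth inequality. Hence $|P(-\Lambda_k)|\le C^K$.

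Both $|\Lambda_j-\Lambda_k|$ and $|\overline{\Lambda_j}-\Lambda_k|$ are at least $c|j-k|/K$. Using $(k-1)!\,(K-k)!\ge(K-1)!/2^{K-1}$, we obtain
$$|P(-\Lambda_k)|\ge|b_k||\Lambda_k|^2\prod_{j\ne k}\Big(\frac{c|j-k|}K\Big)^2\ge|b_k|\,C^{-K}.$$
So the functional $\sum_kb_k\tau_\theta(\omega_k)\mapsto b_l$ is well defined and has norm at most $C^K$ on this subspace of $C(\Theta)$. By the Hahn–Banach, Riesz and Carathéodory theorems, it is represented by a finitely supported measure $\lambda_l$ of total variation at most $C^K$. This proves (8) with $\ln B\le CK$, which suffices for $K>N/2$.

*Selecting a stage.* At a fixed $\omega\in I$, the functions $1,\tau_\theta,s_\theta$ of $\theta$ have the common denominator $|\theta+\Lambda|^2$ and the numerators
$$\theta^2+2\theta\operatorname{Re}\Lambda+|\Lambda|^2,\qquad|\Lambda|^2,\qquad\theta^2 .$$
These form a basis of the polynomials of degree at most two, because $\operatorname{Re}\Lambda\ne0$. On three fixed points of $\Theta$ there is therefore a unique signed measure $\pi_\omega$ with
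$$\int1\,\mathrm d\pi_\omega=0,\qquad\int\tau_\theta(\omega)\,\mathrm d\pi_\omega=0,\qquad\int s_\theta(\omega)\,\mathrm d\pi_\omega=1 .$$
It is continuous in $\omega$, so its total variation is bounded on $I$.

*Combining the two selections.* For $i\le n$ and $k\le K$, place a tone of frequency $\omega_k$ and power $1/(W_k\tau_1(\omega_k)^{n-i})$ at stage $i$. Let $\nu_{i^*k^*}$ be the product measure with $\pi_{\omega_{k^*}}$ at stage $i^*$, $\lambda_{k^*}$ on the last $N-n$ stages, and a unit mass at setting $1$ on every other stage.

The integral of $\phi_{ik}$ against this measure factorizes. It vanishes for $k\ne k^*$ by (8). For $k=k^*$, stage $i^*$ contributes the integral of $1$, $\tau_\theta$ or $s_\theta$ against $\pi_{\omega_{k^*}}$, according to whether $i>i^*$, $i<i^*$ or $i=i^*$. The result is therefore $1$ for the target tone and $0$ for all others. The same factorization for $|\nu_{i^*k^*}|$ gives the bound $CB$. ∎
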